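\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathsf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Zc}{Z_{\mathrm{cl}}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Sublinear Quantum Volume Estimation\\ for Round, Near-Isotropic Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

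\begin{document}
\maketitle

\begin{abstract}
Let $K\subset\R^d$ be a convex body with $B(0,r)\subseteq K\subseteq B(0,R)$ whose covariance is at most $\sigma^2\Id$, where $R/\sqrt d\le\sigma\le R$. We estimate $\vol(K)$ to relative error $\varepsilon$ with $\tO\bigl(\frac{dR}{r\varepsilon}(\sigma/R)^{1/8}\bigr)$ quantum membership queries. If $R/r$ is polylogarithmic and $K$ is near-isotropic, this is $\tO(d^{15/16}/\varepsilon)$. At constant accuracy it is fewer queries than the dimension, whereas Zhang (2026) showed that general bodies require $\Omega(d)$. No smoothness or symmetry is assumed. The same method estimates the Gaussian measure of any convex set containing the unit ball with $\tO(d^{11/8}/\varepsilon)$ queries. We replace the quantum walk of a local sampler by the Schr\"odinger evolution of a particle in thermal equilibrium. We prove that such a particle mixes ballistically in every strongly convex potential, and that it penetrates the boundary so little that its evolution is cheap to simulate. We also prove lower bounds of $\Omega(\min\{d,(d\sigma/r)^{2/3}\})$ for $R/r\ge4$, and of $\widetilde\Omega(\sqrt d/\varepsilon)$ for $R/r=2\sqrt d$ and inverse-polynomial $\varepsilon$. All bounds count queries only.
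\end{abstract}

\tableofcontents

\section{Introduction}

In the volume problem we are given a membership oracle for a convex body $K\subset\R^d$ and radii with $B(0,r)\subseteq K\subseteq B(0,R)$. We must output a number in $(1\pm\varepsilon)\vol(K)$ with probability at least $2/3$. Dyer, Frieze, and Kannan~\cite{DFK} found the first polynomial algorithm. The best classical bound is now $\tO(d^3/\varepsilon^2)$ queries.\footnote{The notations $\tO$ and $\widetilde\Omega$ hide powers of $\log(dR/(r\varepsilon))$.} It combines the Gaussian cooling of Cousins and Vempala~\cite{CV} with the rounding algorithm of Liu, Peng, Stepin, and Tang~\cite{LPST}.

Quantum algorithms for this problem began with Chakrabarti et al.~\cite{CCHLW} and Cornelissen and Hamoudi~\cite{CH}. Zhang~\cite{Zhang} recently obtained $\tO(d^{5/2}+d^{3/2}/\varepsilon)$ queries for polynomial $R/r$. Cornelissen, Apers, and Gribling~\cite{CAG} obtained $\tO(d^2+(d^{7/4}+d^{5/4}R/r)/\varepsilon)$. Zhang also proved that $\Omega(d)$ queries are necessary at constant accuracy. His hard instances are ellipsoids with $R/r$ of order $d^2$, and the difficulty lies in a hidden long axis.

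The number $d$ appears on the algorithmic side as well, even for bodies of the most benign shape. All these algorithms anneal through at least about $\sqrt d$ distributions and run the quantum walk of a local sampler at each one. Suppose that $R/r$ is bounded and the covariance is scalar. A ball walk then has relaxation time about $d$, and its quantum walk takes about $\sqrt d$ steps. So even an ideal implementation of this design spends about $d$ queries. We therefore ask:
\begin{quote}
\emph{When a convex body has no hidden long axis, can a quantum algorithm estimate its volume with fewer queries than the dimension?}
\end{quote}

\subsection{Main results}

We give a positive answer for bodies with small $R/r$. Write $\Cov(K)$ for the covariance of the uniform distribution on $K$. Throughout, $d\ge2$ and $0<\varepsilon<1/2$.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose we are given $r,R,\sigma$ with
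\begin{equation}\label{eq:promise}
B(0,r)\subseteq K\subseteq B(0,R),\qquad \Cov(K)\preceq\sigma^2\Id,\qquad R/\sqrt d\le\sigma\le R.
\end{equation}
There is a quantum algorithm that estimates $\vol(K)$ to relative error $\varepsilon$, with probability at least $2/3$, using
\[
\tO\!\left(\frac{dR}{r\varepsilon}\Bigl(\frac\sigma R\Bigr)^{1/8}\right)
\]
membership queries.
\end{theorem}

Call $K$ \emph{round} if $R/r$ is polylogarithmic in $d$, and \emph{near-isotropic} if $\Cov(K)$ has polylogarithmic condition number. Since $\tr\Cov(K)\le R^2$, a near-isotropic body satisfies \eqref{eq:promise} with $\sigma=\tO(R/\sqrt d)$. A round, near-isotropic body therefore needs only
\[
\tO(d^{15/16}/\varepsilon)
\]
queries. More generally, the bound for a round body is sublinear in $d$ whenever $\sigma/R$ is polynomially small.

The choice $\sigma=R$ is always valid and gives $\tO(dR/(r\varepsilon))$. A centered body with covariance $\Theta(\Id)$ contains a ball of constant radius and can be truncated at radius $\tO(\sqrt d)$, so it needs $\tO(d^{23/16}/\varepsilon)$ queries. Thus the term $d^{3/2}/\varepsilon$ in~\cite{Zhang} can be beaten once the body is rounded.

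For the standard Gaussian measure, the second problem studied in~\cite{CV}, no covariance promise is needed.

\begin{theorem}[Gaussian volume]\label{thm:gauss}
Let $K\subseteq\R^d$ be a closed convex set containing $B(0,r)$, where $1\le r\le\sqrt d$ is given. Its standard Gaussian measure can be estimated to relative error $\varepsilon$, with probability at least $2/3$, using
\[
\frac1\varepsilon\Bigl(\sqrt d\,(d/r)^{6/7}+d^{11/8}/r\Bigr)\log^{O(1)}(d/\varepsilon)
\]
quantum membership queries. This is $\tO(d^{11/8}/\varepsilon)$ for $r=1$ and $\tO(d^{13/14}/\varepsilon)$ for $r=\Omega(\sqrt d)$.
\end{theorem}

\paragraph{The lower bounds.} A polynomial dependence on $d$ remains necessary under \eqref{eq:promise}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider quantum algorithms that estimate $\vol(K)$ under the promise \eqref{eq:promise}, for sufficiently large $d$.
\begin{enumerate}[label=(\roman*)]
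\item If $R\ge4r$, relative error $1/4$ requires $\Omega(\min\{d,(d\sigma/r)^{2/3}\})$ queries.
\item If $R=2\sqrt d\,r$, $\sigma=2r$, and $d^{-O(1)}\le\varepsilon\le1/4$, relative error $\varepsilon$ requires $\widetilde\Omega(\sqrt d/\varepsilon)$ queries.
\end{enumerate}
\end{theorem}

Part (i) with $\sigma=R$ extends the linear bound of~\cite{Zhang} from $R/r\asymp d^2$ down to $R/r\asymp\sqrt d$. Part (ii) multiplies the separate bounds $\Omega(\sqrt d)$ and $\Omega(1/\varepsilon)$ of~\cite{CCHLW}. Table~\ref{tab} collects four cases.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
$R/r$ & Covariance promise & Upper bound & Lower bound\\
\midrule
$4$ & $\sigma=R/\sqrt d$ & $d^{15/16}/\varepsilon$ & $d^{1/3}$\\
$4$ & none & $d/\varepsilon$ & $d^{2/3}$\\
$2\sqrt d$ & $\sigma=R/\sqrt d$ & $d^{23/16}/\varepsilon$ & $d^{2/3}+\sqrt d/\varepsilon$\\
$2\sqrt d$ & none & $d^{3/2}/\varepsilon$ & $d+\sqrt d/\varepsilon$\\
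\bottomrule
\end{tabular}
\caption{Quantum query bounds proved here, up to logarithmic factors, for $d^{-O(1)}\le\varepsilon\le1/4$. In every row, the bounds stated in~\cite{Zhang,CAG} give $\min\{d^{5/2}+d^{3/2}/\varepsilon,\ d^2+d^{7/4}/\varepsilon\}$.}\label{tab}
\end{table}

\paragraph{Scope.} We do not determine the complexity for general bodies, and we give no new rounding algorithm. In particular, the bound for arbitrary bodies at constant accuracy is not improved. Our upper and lower bounds do not match. Computation between queries is unrestricted, and we claim no gate bound.

\subsection{Technical overview for the algorithm}

Let $r=1$. Gaussian cooling passes through the densities $e^{-\alpha|x|^2/2}\one_K(x)$. A quantum walk reflects about the corresponding qsample with about $d/\sqrt\alpha$ queries. We lower this cost by changing the states that are annealed.

Replace the boundary by a steep convex penalty $f\ge0$, with Lipschitz constant $O(d)$, and consider
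\[
H=-\frac t2\Delta+\frac\alpha2|x|^2+f(x),\qquad \sqrt t\approx k/d .
\]
In the thermal state $e^{-H}$ the particle is spread over a length $\sqrt t$ in each coordinate. This is $k$ times the step of a local sampler. The algorithm rests on three facts.

\paragraph{The particle mixes ballistically.} Consider a Markov chain that starts at $x$, prepares the normalized state $e^{-H/2}\ket x$, evolves it by $e^{-isH}$, and measures the position. The chain is exactly reversible for the diagonal of $e^{-H}$. We prove that it has a constant spectral gap when $s$ is random and of order $1/\sqrt{t\alpha}$. The proof never estimates the oscillatory kernel. Imaginary-time correlations determine the relevant spectral measure, and they are moments of a log-concave distribution on loops. We bound them using near-equality in the Brascamp--Lieb inequality.

\paragraph{The particle sees a small potential.} Only $f$ costs queries, so the cost of simulation is the evolution time multiplied by the range of $f$ that the particle explores. Over a distance $\sqrt t$ the penalty can grow by $k$. We show that in equilibrium it reaches only $\tO(k^{2/3})$. The evolution therefore costs $\tO(d/(k^{1/3}\sqrt\alpha))$ queries, a saving of $k^{1/3}$.

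\paragraph{The remaining operations are cheap.} We prepare $e^{-H/2}\ket x$ with $\tO(k^2)$ queries. At the end of the cooling, $O(k)$ further annealing steps turn the quantum partition function into the classical one. These steps do not enjoy the saving. The covariance promise lets us take them at $\alpha\approx1/(R\sigma)$, where they cost $\tO(kd\sqrt{R\sigma})$ in total. The cooling itself costs $\tO(dR/k^{1/3})$. Balancing the two gives Theorem~\ref{thm:main}.

\subsection{Technical overview for the lower bounds}

For part (i) we embed Zhang's ellipsoid in $n$ of the coordinates and add its norm to the Euclidean norm of the remaining ones. Almost all the volume then lies where the first norm is about $n/d$. The long axes can be cut off without changing the volume much. For part (ii) we encode an approximate counting problem in a body of logarithmic dimension and take a Cartesian power.

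\subsection{Related work}

Without the real-time evolution, our chain is White's method of minimally entangled typical thermal states~\cite{White} in the position basis. We quantize it by Szegedy's construction~\cite{Szegedy}. Ballistic mixing of classical kinetic dynamics was proved by Cao, Lu, and Wang~\cite{CLW} and by Eberle and L\"orler~\cite{EL}, and was applied to convex bodies in~\cite{LPST}. From them we take the idea of solving a divergence equation and applying Bochner's identity. The use of Duhamel correlations and sum rules goes back at least to Dyson, Lieb, and Simon~\cite{DLS}.

Our auxiliary reflections use the factorization of the Witten Laplacian employed by Leng, Ding, Chen, and Lin~\cite{LDCL}. The product estimator and the fourth-moment error analysis are due to Zhang~\cite{Zhang}. The adaptive schedule follows~\cite{SVV,HW}. The determinant symmetry in the lower bound comes from Childs~\cite{Childs} and Zhang~\cite{Zhang}.

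\paragraph{Roadmap.} Section~\ref{sec:prelim} lists standard tools. Section~\ref{sec:thermal} defines the thermal state and bounds the penalty. Section~\ref{sec:mix} proves ballistic mixing, and Section~\ref{sec:reflect} builds the reflections. Sections~\ref{sec:volume} and~\ref{sec:lower} prove the upper and lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The letters $c,C$ denote positive universal constants, and $|\cdot|$ is the Euclidean norm. Put $\Lambda=\log(dR/(r\varepsilon))$. An error is \emph{negligible} if it can be made at most $e^{-C\Lambda}$, for any constant $C$, without changing the $\tO$ bounds. The qsample $\ket\pi$ of a distribution $\pi$ is the square root of its density. Reflections about states are always available in controlled form.

\subsection{The query model}

As in~\cite{Zhang}, a query maps $\ket{x,b}$ to $\ket{x,b\oplus\one_K(x)}$ for dyadic $x$. Operations that do not depend on $K$ are called \emph{known} and are free.

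We describe the algorithm on separable Hilbert spaces. All its queries lie in one finite set of dyadic points, so only finitely many oracles can occur. After measurements are deferred, the states reached on these oracles span a finite-dimensional space. The algorithm thus has a version on finitely many qubits with the same query count.

A circuit $\mathcal U$ \emph{block-encodes} $B$ with normalization $\lambda$ if $B=\lambda I_1^*\mathcal UI_2$ for known isometries $I_1,I_2$. The default normalization is $1$. Block-encodings are closed under products, adjoints, and averages.

\begin{fact}\label{fact:q}
The following hold, with error $\eta$ where relevant.
\begin{enumerate}[label=(\roman*)]
\item \cite{GSLW} If $\langle\psi|\psi'\rangle\ge1/2$, then $O(\log(1/\eta))$ reflections about these states map $\ket\psi$ to $\ket{\psi'}$, with the correct phase.
\item \cite{GSLW} If a Hermitian $B$ is block-encoded and $p$ is a real polynomial of degree $j$ bounded by $1$ on $[-1,1]$, then $O(j)$ uses block-encode $p(B)$ with normalization $O(1)$.
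\item \cite{LW} If $H_0$ is known and self-adjoint, and a Hermitian $B$ is block-encoded with normalization $\lambda$, then $O((1+\lambda|s|)\log((2+\lambda|s|)/\eta))$ uses block-encode $e^{-is(H_0+B)}$.
\end{enumerate}
\end{fact}

Part (i) is singular vector transformation applied to the product of the two projectors. Part (iii) is the truncated Dyson series in the interaction picture. Its time integrals are averages over known registers, so $H_0$ may be unbounded.

An approximate projector gives an approximate reflection. Suppose $\mathcal U$ block-encodes $B$, and apply $\mathcal U^*(2I_1I_1^*-\Id)\mathcal U$. This negates any $v$ with $\|Bv\|\le\eta$, up to error $2\eta$. It fixes any unit vector with $\|Bv\|\ge1-\eta$, up to error $O(\sqrt\eta)$.

\subsection{Log-concave measures}

\begin{fact}[\cite{BL,BGL}]\label{fact:lc}
Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). If a density $e^{-\Psi}$ has $\nabla^2\Psi\succeq A\succ0$, then $\Var h\le\E\langle\nabla h,A^{-1}\nabla h\rangle$ (the Brascamp--Lieb inequality). Let $\gamma$ be standard Gaussian and $F$ convex. Under the law proportional to $e^{-F}\gamma$, every $\beta$-Lipschitz $h$ satisfies $\Var h\le\beta^2$ and $\Pr[h-\E h\ge a]\le e^{-a^2/(2\beta^2)}$.
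\end{fact}

These statements are dimension-free, and they extend to Gaussian measures on path space by approximation.

\section{The thermal state of a convex body}\label{sec:thermal}

Until Section~\ref{sec:lower}, rescale so that $r=1$. The gauge $\|x\|_K=\inf\{s>0:x\in sK\}$ is then $1$-Lipschitz. Define
\[
q(x)=\max\{\|x\|_K,\ 2|x|-2R\},\qquad f=L(q-1)_+,\qquad L=16d,\qquad U_\alpha(x)=\tfrac\alpha2|x|^2+f(x).
\]
The penalty $f$ is convex and $2L$-Lipschitz, and its zero set is $K$. It is known for $|x|\ge2R$. Elsewhere, rounding and binary search evaluate it to negligible error with $\tO(1)$ queries from a fixed finite set. This is our only use of the oracle.

Fix a parameter $1\le k\le\sqrt d$ and a large constant $C_0$, and set
\[
\alpha_0=C_0d\Lambda,\qquad t=\frac{k^2}{2d\alpha_0}.
\]
We always take $e^{-O(\Lambda)}\le\alpha\le2\alpha_0$. Then
\begin{equation}\label{eq:params}
t\alpha\le k^2/d\le1,\qquad L\sqrt t\le k,\qquad Lt\le1,\qquad t^{-1/2}=\tO(d/k).
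\end{equation}

\subsection{The loop measure}

Consider loops $X_\theta=x+\sqrt t\,b_\theta$ for $\theta\in\R/\Z$, where $x$ has Lebesgue measure and $b$ is a standard Brownian bridge in $\R^d$. This measure is invariant under rotations and reflections of the circle. The centroid $\bar X=\int X_\theta\,d\theta$ also has Lebesgue measure and is independent of $W=X-\bar X$. Each $W_\theta$ is Gaussian with covariance $t\Id/12$. Put
\[
F(X)=\int f(X_\theta)\,d\theta,\qquad Q(X)=\int|X_\theta|^2\,d\theta=|\bar X|^2+\int|W_\theta|^2\,d\theta .
\]
Let $\mu_\alpha$ be the law with density $e^{-F-\alpha Q/2}/Z(\alpha)$ with respect to this measure. Its classical counterpart has normalizer $\Zc(\alpha)=\int e^{-U_\alpha(x)}dx$.

Let $H=-\frac t2\Delta+U_\alpha$ and $\rho=e^{-H}/\tr e^{-H}$. By the Feynman--Kac formula, under $\mu_\alpha$,
\begin{equation}\label{eq:FK}
X_0\text{ has density }\varrho(x)=\rho(x,x),\qquad (X_0,X_{1/2})\text{ has density }\rho^{1/2}(x,y)^2 .
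\end{equation}
The kernel $\rho^{1/2}(x,y)$ is positive and symmetric.

\subsection{The size of the penalty}

\begin{lemma}[Penalty tail]\label{lem:tail}
Let $\ell=\lceil k^{2/3}\rceil$. Under $\mu_\alpha$, for all $u>0$,
\[
\Pr[f(X_0)\ge2u\ell]\le e^{-u/4}+2e^{-u^2/16}.
\]
Moreover, $\E Q\le C\min\{R^2,d/\alpha\}$.
\end{lemma}

\begin{proof}
We first bound the penalty on a short arc and then pass to a single point.

Cut the circle into equal arcs $I_1=[0,1/\ell],\dots,I_\ell$. For $\tau\in\R^\ell$, let $Z[\tau]$ be the normalizer obtained by using $L(q-\tau_j)_+$ in place of $f$ on $I_j$. Jensen's inequality along the loop gives $Z[\one]=Z(\alpha)\le\Zc(\alpha)$. For a lower bound, substitute $\bar X=x/4$. Since $q(x/4+w)\le q(x)/4+2|w|$ and $(2|w|-\frac14)_+\le4|w|^2$,
\[
\bigl(q(x/4+w)-\tfrac12\bigr)_+\le(q(x)-1)_++4|w|^2 .
\]
Jensen's inequality in $W$ and \eqref{eq:params} now give
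\begin{equation}\label{eq:sandwich}
\Zc(\alpha)\ge Z(\alpha)\ge Z[\tfrac12\one]\ge4^{-d}e^{-(\alpha/2+4L)td/12}\Zc(\alpha)\ge e^{-2d}\Zc(\alpha).
\end{equation}

By Pr\'ekopa's theorem, $\log Z[\tau]$ is concave. It is invariant under cyclic shifts, so it has a supergradient at $\one$ of the form $(p/\ell)\one$. Evaluating the supergradient inequality at $\frac12\one$ and using \eqref{eq:sandwich} gives $p\le4d=L/4$. Evaluating it with only $\tau_1$ raised, by $a/L$, gives
\[
\E\exp\Bigl(\int_{I_1}\min\{f(X_\theta),a\}\,d\theta\Bigr)\le e^{a/(4\ell)}.
\]
By Markov's inequality, $f(X_\theta)\ge a$ holds on at least half of $I_1$ with probability at most $e^{-a/(4\ell)}$.

Next fix $\theta\in I_1$ and condition on $X_{\theta/2}$. The loop becomes a Brownian bridge reweighted by a log-concave factor. The difference $f(X_0)-f(X_\theta)$ has conditional mean zero, by reflection about $\theta/2$. As a function of the underlying standard Gaussian it is $4L\sqrt{t\theta/2}$-Lipschitz, and the square of this constant is at most $8k^2/\ell\le8\ell^2$. Hence
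\[
\Pr[f(X_0)-f(X_\theta)\ge a]\le e^{-a^2/(16\ell^2)} .
\]
The probability that this event holds on at least half of $I_1$ is at most twice as large. If $f(X_0)\ge2a$, one of the two half-arc events occurs. Taking $a=u\ell$ proves the tail bound.

For the moment bounds, $|x|\le R\,q(x)\le R(1+f(x)/L)$ and $\ell\le L$, so $\E Q\le CR^2$. Scaling gives $\Zc(\alpha/2)\le2^{d/2}\Zc(\alpha)$. By Jensen's inequality and \eqref{eq:sandwich},
\[
\tfrac\alpha4\E Q\le\log\E e^{\alpha Q/4}=\log\frac{Z(\alpha/2)}{Z(\alpha)}\le3d.\qedhere
\]
\end{proof}

\section{Ballistic mixing in a convex potential}\label{sec:mix}

Choose a real orthonormal eigenbasis of $H$, with energies $E_a$ and Gibbs probabilities $p_a$. For real $g,u\in L^2(\varrho)$, let $g_{ab},u_{ab}$ be their matrix elements as multiplication operators. Define the symmetric measure
\[
\nu_{gu}=\sum_{a,b}\sqrt{p_ap_b}\,g_{ab}u_{ab}\,\delta_{E_a-E_b}.
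\]
The Feynman--Kac formula gives
\begin{equation}\label{eq:corr}
\E[g(X_0)u(X_\theta)]=\int\cosh\bigl(\omega(\theta-\tfrac12)\bigr)\,d\nu_{gu}(\omega)\qquad(0\le\theta\le1).
\end{equation}
In particular, $\nu_{gg}$ is a positive measure of mass at most $\E_\varrho g^2$.

The next theorem says that no nonconstant function of the position is almost conserved for much longer than $1/\sqrt{t\alpha}$. Its proof uses only that $f$ is convex and Lipschitz and that $t\alpha\le1$. The constant depends on neither the dimension nor the Lipschitz constant.

\begin{theorem}[Ballistic mixing]\label{thm:mix}
There is a universal $c_*\in(0,1)$ such that, with $\omega_0=c_*\sqrt{t\alpha}$, every real mean-zero $g\in L^2(\varrho)$ satisfies
\[
\nu_{gg}\bigl((-\omega_0,\omega_0)\bigr)\le(1-c_*)\,\E_\varrho g^2 .
\]
\end{theorem}

\begin{proof}
We construct a test function $u$ that is strongly correlated with $g$ in the first Fourier mode of the loop. We then show that low frequencies cannot account for this correlation.

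\medskip\noindent\emph{Step 1: Discrete loops.} By density, assume that $g$ is a constant plus a smooth compactly supported function. Let $n$ be a large power of two. On loops $x=(x_j)_{j\in\Z_n}$ use the inner product $\langle x,y\rangle=\frac1n\sum_jx_j\cdot y_j$ and the operator
\[
(Dx)_j=n^2(2x_j-x_{j-1}-x_{j+1}),\qquad\text{with eigenvalues }\lambda_\kappa=4n^2\sin^2(\pi\kappa/n).
\]
Note that $\lambda_1\to4\pi^2$ and $\lambda_2\to16\pi^2$. Let $U$ be $U_\alpha$ with $f$ smoothed by a Gaussian of variance $1/n$. Give $x$ the law proportional to $e^{-\Psi}$, where
\[
\Psi(x)=\frac1{2t}\langle x,Dx\rangle+\frac1n\sum_jU(x_j).
\]
The transfer operator $e^{-U/2n}e^{t\Delta/2n}e^{-U/2n}$ is positive definite and trace class. Write its eigenvalues as $e^{-E_a/n}$ and define $\nu_{gu}$ from it as above. Then \eqref{eq:corr} holds at $\theta=j/n$.

As $n\to\infty$, the correlations of $g$ converge at all dyadic $\theta$. They are Laplace transforms of the measures $\nu_{gg}$, so these measures converge weakly. Since $(-\omega_0,\omega_0)$ is open, it suffices to prove the theorem for large $n$, with $g$ centered under the discrete law.

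Let $C_{gu}(\kappa)$ be the $\kappa$-th Fourier coefficient of $j\mapsto\E[g(x_0)u(x_j)]$. Put $c_\omega(j)=\cosh(\omega(j/n-\frac12))$ for $0\le j<n$, and $\varpi=2n\sinh(\omega/2n)$. The function $(D+\varpi^2)c_\omega$ is supported at $j=0$. Hence
\begin{equation}\label{eq:fourier}
C_{gu}(0)=\int d\bar\nu_{gu},\qquad C_{gu}(\kappa)=\int\frac{\varpi^2}{\varpi^2+\lambda_\kappa}\,d\bar\nu_{gu}\quad(\kappa\ne0).
\end{equation}
Here $\bar\nu$ is $\nu$ multiplied by the average of $c_\omega$, which is at least $1$.

\medskip\noindent\emph{Step 2: A vector field on loops.} Gradients and Hessians on loop space refer to $\langle\cdot,\cdot\rangle$. For a vector field $V$ with Jacobian $V'$, let $\delta V=\langle V,\nabla\Psi\rangle-\tr V'$. Integration by parts gives
\begin{equation}\label{eq:bochner}
\E[h\,\delta V]=\E\langle\nabla h,V\rangle,\qquad \E(\delta V)^2=\E\langle V,\nabla^2\Psi\,V\rangle+\E\tr(V'^2).
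\end{equation}
Since $\Psi$ is smooth and strongly convex with bounded Hessian, these identities hold for $h,V$ in the weighted Sobolev space $H^1$.

Let $G=\frac1n\sum_jg(x_j)$, and scale $g$ so that $\E G^2=\bar\nu_{gg}(\R)=1$. Let $\Theta\in H^2$ be the mean-zero solution of $\delta\nabla\Theta=G$, and put $V=\nabla\Theta$. By uniqueness, $\Theta$ is shift invariant, so the law of $(x_j,V_j)$ does not depend on $j$. Bochner's identity \eqref{eq:bochner} reads
\begin{equation}\label{eq:one}
\frac1t\E\langle V,DV\rangle+\E\bigl[V_0\cdot\nabla^2U(x_0)V_0\bigr]+\E\|V'\|_{\mathrm{HS}}^2=1.
\end{equation}
In particular, $v:=\E|V_0|^2\le1/\alpha$.

For real weights $w=(w_j)$, we claim that
\begin{equation}\label{eq:weighted}
\E\,\delta(wV)^2\le\frac vt\langle w,Dw\rangle+\|w\|_\infty^2 .
\end{equation}
Indeed,
\[
|w_{j+1}V_{j+1}-w_jV_j|^2=w_jw_{j+1}|V_{j+1}-V_j|^2+(w_{j+1}-w_j)\bigl(w_{j+1}|V_{j+1}|^2-w_j|V_j|^2\bigr).
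\]
The last term has mean $v(w_{j+1}-w_j)^2$, which gives the first term of \eqref{eq:weighted}. Every other contribution to \eqref{eq:bochner} for $wV$ is at most $\|w\|_\infty^2$ times the corresponding nonnegative term of \eqref{eq:one}.

\medskip\noindent\emph{Step 3: The field is nearly a gradient at one site.} We construct a smooth square-integrable $u:\R^d\to\R$ with
\begin{equation}\label{eq:gradient}
\E|V_0-\nabla u(x_0)|^2\le2t .
\end{equation}
Let $y=x_0+\sqrt t\,z$, where $z$ is an independent standard Gaussian. Let $P$ be the symmetric operator with $\langle x,Px\rangle=|x_0|^2$. Conditional on $y$, the potential of the loop has Hessian at least $(D+P)/t$.

The matrix $D+P$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Direct substitution shows that $w=(D+P)^{-1}\one$ is given by $w_j=1+j(n-j)/(2n^2)$. Let $\bar w$ be its average. Since $\E[V_i\cdot V_j]\le v$, the Brascamp--Lieb inequality gives
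\[
\E\bigl(\Theta-u_1(y)\bigr)^2\le t\,\E\langle V,(D+P)^{-1}V\rangle\le tv\bar w,\qquad\text{where }u_1(y)=\E[\Theta\mid y].
\]
The divergence of $wV$ for the conditional law is $\delta_y=\delta(wV)-V_0\cdot z/\sqrt t$. Conditional integration by parts and \eqref{eq:weighted} give
\[
\E\bigl[(\Theta-u_1(y))\,\delta_y\bigr]=v\bar w,\qquad
\E\delta_y^2\le\frac vt\bigl(\langle w,Dw\rangle+1\bigr)+2=\frac{v\bar w}t+2 .
\]
The leading terms therefore cancel in the square of $\Xi=\Theta-u_1(y)-t\delta_y$, and $\E\Xi^2\le2t^2$.

Set $u(\xi)=\E_z\,u_1(\xi+\sqrt t\,z)$. Gaussian integration by parts gives $\E[\Xi z\mid x]=\sqrt t\,(V_0-\nabla u(x_0))$. Bessel's inequality in $z$ proves \eqref{eq:gradient}.

\medskip\noindent\emph{Step 4: A sum rule.} Let $a=\E|\nabla u(x_0)|^2$. By \eqref{eq:gradient}, $a\le2v+4t\le6/\alpha$. Conditional on $x_0+x_1$, the increment $x_1-x_0$ is symmetric. By Pr\'ekopa's theorem, its law is $N(0,t\Id/n)$ times a log-concave factor. The difference $u(x_1)-u(x_0)$ is odd in this increment, so Brascamp--Lieb gives $\E|u(x_1)-u(x_0)|^2\le ta/n$. In Fourier terms,
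\[
\sum_{\kappa\in\Z_n}\lambda_\kappa C_{uu}(\kappa)\le nta .
\]
By \eqref{eq:fourier}, the summand is nonnegative and increases with $\lambda_\kappa$. All but three of the eigenvalues are at least $\lambda_2$. Hence, for large $n$,
\begin{equation}\label{eq:sumrule}
\lambda_1C_{uu}(1)\le\lambda_2C_{uu}(2)\le\frac n{n-3}\,ta\le ta+t^2 .
\end{equation}

\medskip\noindent\emph{Step 5: The sum rule is nearly saturated.} Now take $w_j=\sqrt2\cos(2\pi j/n)$. Put $S=t\,\delta(wV)$, and write $A_h=\frac1n\sum_jw_jh(x_j)$ for a function $h$. Then
\[
\E[A_hA_{h'}]=C_{hh'}(1),\qquad\E[A_hS]=t\,\E[\nabla h(x_0)\cdot V_0],\qquad\E S^2\le\lambda_1tv+2t^2 .
\]
Expanding the square and using \eqref{eq:gradient} gives
\[
\E(\lambda_1A_u-S)^2\le\lambda_1\bigl(\lambda_1C_{uu}(1)-ta+2t^2\bigr)+2t^2 .
\]
Together with \eqref{eq:sumrule}, this yields
\begin{equation}\label{eq:saturate}
\E(\lambda_1A_u-S)^2+\lambda_1\bigl(\lambda_2C_{uu}(2)-\lambda_1C_{uu}(1)\bigr)\le Ct^2 .
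\end{equation}
Let $\chi=\varpi^2/(\varpi^2+\lambda_1)$. By \eqref{eq:fourier},
\[
\lambda_2C_{uu}(2)-\lambda_1C_{uu}(1)=\int\frac{(\lambda_2-\lambda_1)\varpi^4}{(\varpi^2+\lambda_1)(\varpi^2+\lambda_2)}\,d\bar\nu_{uu}\ge c\int\chi^2d\bar\nu_{uu}.
\]
Thus \eqref{eq:sumrule} and \eqref{eq:saturate} give
\begin{equation}\label{eq:three}
\E(\lambda_1A_u-S)^2\le Ct^2,\qquad\int\chi^2\,d\bar\nu_{uu}\le Ct^2,\qquad\int\chi\,d\bar\nu_{uu}\le Ct/\alpha .
\end{equation}

\medskip\noindent\emph{Step 6: Conclusion.} Let $b^2=\bar\nu_{gg}\{|\omega|\ge\omega_0\}$. For $|\omega|<\omega_0$ we have $\chi\le\omega_0^2$, so $\E A_g^2\le\omega_0^2+b^2$. Also $\E[A_gS]=t\,\E\langle\nabla G,V\rangle=t\,\E G^2=t$. The first bound in \eqref{eq:three} therefore gives
\[
t\le\lambda_1\int\chi\,d\bar\nu_{gu}+Ct(\omega_0+b).
\]
Apply Cauchy--Schwarz and \eqref{eq:three} to the integral. The part with $|\omega|<\omega_0$ is at most $C\omega_0\sqrt{t/\alpha}=Cc_*t$. The rest is at most $Ctb$. Hence $1\le C(c_*+b)$, with $C$ independent of $c_*$. For small $c_*$ this forces $b^2\ge c_*$. Since $\nu_{gg}\le\bar\nu_{gg}$ and $1=\E G^2\le\E g(x_0)^2$, the theorem follows.
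\end{proof}

\section{Reflections from Schr\"odinger evolution}\label{sec:reflect}

\subsection{Reflections and preparation near a Gaussian}

\begin{lemma}[Basic reflection]\label{lem:basic}
Let $\gamma$ be a known Gaussian measure. Let $(\xi_\theta)$ be known affine $\R^d$-valued functions of its sample, each with covariance at most $\beta^2\Id$. Let $\Phi=\int f(\xi_\theta)\,dm(\theta)$ for a known positive measure $m$ of mass at most $1$. Then we can reflect about the qsample of the law proportional to $e^{-\Phi}\gamma$, with negligible operator-norm error, using $\tO(1+L\beta)$ queries. All known data may depend on a control register.
\end{lemma}

\begin{proof}
Replace $f$ by $f_h(x)=\E f(x+hz)$, where $z$ is standard Gaussian and $h$ is negligible. This changes $\Phi$ uniformly by at most $2Lh\sqrt d$, so it changes the qsample negligibly. With an independent copy $z'$ of $z$,
\[
\nabla f_h(x)=\E[z\,T_x(z,z')],\qquad T_x(z,z')=\frac{f(x+hz)-f(x+hz')}h .
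\]
The function $T_x$ has mean zero and is $O(L)$-Lipschitz. Clipping it at $\tO(L)$ changes it negligibly in $L^2$, uniformly in $x$. The coordinates of $z$ are orthonormal in $L^2$. So $\nabla f_h(x)$ arises from the constant function by multiplication by $T_x$, followed by a known contraction. This block-encodes multiplication by the vector $\nabla f_h$ with normalization $\tO(L)$ and $\tO(1)$ queries.

Use coordinates in which $\gamma$ is standard. Each $\xi_\theta$ then has linear part of norm at most $\beta$. Averaging over $\theta$ block-encodes multiplication by $\nabla\Phi$ with normalization $\tO(L\beta)$.

On $L^2(\gamma)$ let $A=\nabla+\frac12\nabla\Phi$, so that $A(ge^{-\Phi/2})=e^{-\Phi/2}\nabla g$. By Brascamp--Lieb, $A^*A$ vanishes on the qsample and is at least $1$ on its orthogonal complement. The operator
\[
\mathcal D=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}
\]
is a known operator plus the bounded term just encoded. Average $e^{-is\mathcal D}$ over a Gaussian time $s$ of variance $\tO(1)$, truncated at $|s|=\tO(1)$. On the first component, this gives the projector onto the qsample up to negligible error. Fact~\ref{fact:q}(iii) bounds the cost.
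\end{proof}

Define $\phi_x(y)=\rho^{1/2}(x,y)/\sqrt{\varrho(x)}$. These are unit vectors, and
\begin{equation}\label{eq:frame}
\int\ket{\phi_x}\!\bra{\phi_x}\,\varrho(x)\,dx=\rho .
\end{equation}

\begin{lemma}[Local preparation]\label{lem:local}
Controlled on $x$, we can prepare the qsample of $\mu_\alpha$ conditioned on $X_0=x$, and we can prepare $\ket{\phi_x}$. Each takes $\tO(k^2)$ queries and has negligible vector error, uniformly in $x$.
\end{lemma}

\begin{proof}
The conditional law is proportional to $e^{-F}\gamma$ for a known Gaussian $\gamma$ under which $\Cov(X_\theta)\preceq t\Id$. Thus $F$ is $2k$-Lipschitz in the standard coordinates. Its variance under each law $e^{-aF}\gamma$, $0\le a\le1$, is at most $4k^2$. This variance is the second derivative in $a$ of the log-normalizer. So qsamples whose parameters differ by at most $1/k$ have overlap at least $e^{-1/2}$. Move from $a=0$ to $a=1$ in $\lceil k\rceil$ steps by Fact~\ref{fact:q}(i). Each step costs $\tO(k)$ queries by Lemma~\ref{lem:basic}.

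The same procedure prepares the qsample conditioned on both $X_0$ and $X_{1/2}$. Run the first preparation and then the inverse of the second. What remains is the qsample of $X_{1/2}$ given $X_0=x$. By \eqref{eq:FK}, this is $\ket{\phi_x}$.
\end{proof}

\subsection{The fast reflection}

Write a joint state of the loop register and any other registers as $h\ket{\mu_\alpha}$, where $h$ is vector-valued. Let $\|h\|_4$ be its $L^4(\mu_\alpha)$ norm.

\begin{proposition}[Fast reflection]\label{prop:fast}
There is a circuit with
\[
\tO\Bigl(k^2+\frac d{k^{1/3}\sqrt\alpha}\Bigr)
\]
queries that reflects about $\ket{\mu_\alpha}$, with negligible error on every state with $\|h\|_4\le e^{O(\Lambda)}$.
\end{proposition}

\begin{proof}
We define a Markov operator with a constant gap and then block-encode its powers.

Identify $g\in L^2(\varrho)$ with $g\sqrt\varrho\in L^2(\R^d)$. Let $s_0=2/(c_*\omega_0)$, with the constants of Theorem~\ref{thm:mix}. Define the isometry
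\[
\mathcal V:\ket x\longmapsto\ket x\otimes\mathcal V_x,\qquad\mathcal V_x=s_0^{-1/2}\int_0^{s_0}e^{-isH}\ket{\phi_x}\otimes\ket s\,ds .
\]
Let $\mathsf S$ swap the two position registers, and put $M=\mathcal V^*\mathsf S\mathcal V$. The kernel $\Gamma_s$ of $e^{-isH}\rho^{1/2}$ is symmetric, so
\[
\langle g',Mg\rangle=\E_s\iint\overline{g'(x)}\,|\Gamma_s(x,y)|^2g(y)\,dx\,dy,
\]
where $s$ is uniform on $[0,s_0]$. Both marginals of $|\Gamma_s|^2$ equal $\varrho$. Thus $M$ is a reversible Markov operator. For real mean-zero $g$, expansion in the eigenbasis and Theorem~\ref{thm:mix} give
\[
|\langle g,Mg\rangle|=\Bigl|\int\frac{\sin(s_0\omega)}{s_0\omega}\,d\nu_{gg}\Bigr|\le(1-c_*)\|g\|_2^2+\frac{c_*}2\|g\|_2^2 .
\]
So for some $j=\tO(1)$, the power $M^j$ is negligibly far from the projector onto constants.

To implement $\mathcal V$, prepare $\ket{\phi_x}$ by Lemma~\ref{lem:local}. Then evolve under $H'$, which is $H$ with $f$ replaced by $\min\{f,\lambda\}$ for $\lambda=Ck^{2/3}\Lambda$. By Fact~\ref{fact:q}(iii) and \eqref{eq:params}, the cost is
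\[
\tO(k^2+\lambda s_0)=\tO\bigl(k^2+d/(k^{1/3}\sqrt\alpha)\bigr).
\]
Duhamel's formula gives
\[
\|(e^{-isH'}-e^{-isH})\phi_x\|\le\int_0^s\|(f-\lambda)_+e^{-is'H}\phi_x\|\,ds' .
\]
Square this and average over $x\sim\varrho$. By \eqref{eq:frame}, and because $\rho$ commutes with $H$, the result is at most $s_0^2\,\E_\varrho(f-\lambda)_+^2$. Lemma~\ref{lem:tail} makes it negligible.

We thus block-encode a map $\widetilde{\mathcal V}$, controlled on $x$, whose error $e(x)=\|\widetilde{\mathcal V}_x-\mathcal V_x\|^2\le4$ has negligible mean $\eta$. For vector-valued $g$, Cauchy--Schwarz gives
\begin{align*}
\|(\widetilde{\mathcal V}-\mathcal V)g\|^2&=\E_\varrho\bigl[e\,|g|^2\bigr]\le2\sqrt\eta\,\|g\|_4^2,\\
\|(\widetilde{\mathcal V}-\mathcal V)^*\mathsf S\mathcal Vg\|^2&\le\E_\varrho\bigl[e\,M(|g|^2)\bigr]\le2\sqrt\eta\,\|g\|_4^2 .
\end{align*}
Let $\widetilde M=\widetilde{\mathcal V}^*\mathsf S\widetilde{\mathcal V}$. It is a contraction on $L^2$, and $M$ is a contraction on $L^4$. Telescoping yields
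\[
\|(\widetilde M^j-M^j)g\|_2\le3j\eta^{1/4}\|g\|_4 .
\]

Finally, let $\mathcal J$ be the isometry that attaches to $x$ the conditional loop qsample of Lemma~\ref{lem:local}. Its adjoint sends $h$ to $\E[h\mid X_0]$, which does not increase the $L^4$ norm. Hence $\mathcal J\widetilde M^j\mathcal J^*$ acts as the projector onto $\ket{\mu_\alpha}$, up to negligible error, on both $\E h$ and $h-\E h$. Section~\ref{sec:prelim} turns it into the required reflection.
\end{proof}

\section{Quantum volume estimation by cooling loops}\label{sec:volume}

\subsection{Annealing with one qsample}

The next lemma is Zhang's product estimator~\cite[Section~4]{Zhang}, arranged so that one qsample serves the whole schedule.

\begin{lemma}[Product estimation]\label{lem:anneal}
Let $\pi_i=h_i/Z_i$ for $0\le i\le m$. Assume that $\langle\pi_i|\pi_{i+1}\rangle\ge1/2$, and that $m$ and all $|\log(Z_{i+1}/Z_i)|$ are at most $e^{O(\Lambda)}$. Suppose we have one copy of $\ket{\pi_0}$ and reflections about all $\ket{\pi_i}$. Suppose also that, for any $b>0$, we can block-encode multiplication by $B_{i,b}=h_{i+1}/(bh_i+h_{i+1})$ with normalization $O(1)$. Then $\tO(1/\varepsilon)$ uses per stage estimate $Z_m/Z_0$ to relative error $\varepsilon$, with probability $0.99$, and leave the state $\ket{\pi_m}$.
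\end{lemma}

\begin{proof}
Let $\Pi=\ket\pi\!\bra\pi$ and let $B$ be Hermitian and block-encoded. The state $\ket\pi$ is an eigenvector of $\Pi B\Pi$ with eigenvalue $p=\bra\pi B\ket\pi$. Phase estimation therefore finds $p$ to additive error $\delta$ with $\tO(1/\delta)$ uses, and it does not disturb $\ket\pi$. If $p\in[1/32,1]$, Fact~\ref{fact:q}(ii) and (iii) likewise apply the controlled phase $e^{is\log p}$ with $\tO(1+|s|)$ uses.

At stage $i$ put $\kappa=Z_{i+1}/Z_i$, $p^+=\E_{\pi_i}B_{i,b}$, and $p^-=\E_{\pi_{i+1}}[1-B_{i,b}]$. Then $\kappa=bp^+/p^-$. As $b$ grows, $p^+$ decreases and $p^-$ increases. At $b=\kappa$, Cauchy--Schwarz shows that both are at least $\frac12\langle\pi_i|\pi_{i+1}\rangle^2\ge\frac18$. Both are therefore at least $\frac1{16}$ when $b$ is within a factor $2$ of $\kappa$.

So constant-accuracy estimates of $p^\pm$ either certify that both exceed $\frac1{32}$, or tell us on which side of $\kappa$ the value $b$ lies. Binary search on $\log b$ finds a certified value $b_i$. We move between the two qsamples by Fact~\ref{fact:q}(i).

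It remains to estimate $\sum_i(\log p_i^+-\log p_i^-)$ to additive error $\varepsilon/2$. Use one phase-estimation register for this sum, and apply the controlled phases of each term while its qsample is present. Each term needs total evolution time $O(1/\varepsilon)$. Read the register at the end.
\end{proof}

The reflections of Proposition~\ref{prop:fast} may be used here under two conditions. The $B_{i,b}$ must be known, and adjacent laws must have relative second moments at most $4$ in both directions. This is the argument of~\cite[Lemma~3.4]{Zhang}. In the ideal circuit for one stage, gates controlled on the sample preserve the $L^4$ norm of the relative amplitude. Each reflection raises that norm by at most $2\sqrt2$. Every ideal input thus has norm $e^{O(\Lambda)}$, and a hybrid argument adds up the negligible errors.

\subsection{From loops to the classical integral}

\begin{proposition}\label{prop:Z}
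Let $1\le k\le\sqrt d$ and $e^{-O(\Lambda)}\le\alpha\le\alpha_0$. Put $\pi=e^{-U_\alpha}/\Zc(\alpha)$. With
\begin{equation}\label{eq:total}
\tO\Bigl(\frac1\varepsilon\Bigl(\sqrt d\,k^2+\frac{dR}{k^{1/3}}+\frac{kd}{\sqrt\alpha}\Bigr)\Bigr)
\end{equation}
queries we can do each of the following with probability $0.95$:
\begin{enumerate}[label=(\roman*),nosep]
\item estimate $\Zc(\alpha)$ to relative error $\varepsilon$;
\item draw a sample from $\pi$;
\item estimate $\E_\pi B$ to additive error $\varepsilon$, for any $B:\R^d\to[0,1]$ computable with $\tO(1)$ queries.
\end{enumerate}
\end{proposition}

\begin{proof}
We cool the loop measure from $\alpha_0$ to $\alpha$. We then move the penalty from the loop to its centroid.

\medskip\noindent\emph{Initialization.} At $\alpha_0$ and without the penalty, each $X_\theta$ is a centered Gaussian with covariance at most $(2/\alpha_0)\Id$. Since $f$ vanishes on the unit ball and $f(x)\le2L|x|$, the mean of $F$ under this Gaussian is negligible for large $C_0$. So $Z(\alpha_0)$ is known to negligible relative error, and $\ket{\mu_{\alpha_0}}$ is negligibly far from a known state.

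\medskip\noindent\emph{Cooling.} At any parameter $\beta\le2\alpha_0$ in our range, Brascamp--Lieb and Lemma~\ref{lem:tail} give
\[
(\log Z)''(\beta)=\tfrac14\Var Q\le\E Q/\beta\le C\min\{d,\beta R^2\}/\beta^2 .
\]
Decrease $\beta$ by the fraction $c/(1+\min\{\sqrt d,R\sqrt\beta\})$ at each stage, stopping at $\alpha$. The relative second moments of adjacent laws, and their inverse squared overlap, are exponentials of second differences of $\log Z$. For small $c$ they are all at most $4$. The functions $B_{i,b}$ depend only on $Q$ and are known.

Apply Lemma~\ref{lem:anneal} with the reflections of Proposition~\ref{prop:fast}. Each of the $O(\Lambda)$ halvings of $\beta$ costs
\[
\tO\Bigl(\frac1\varepsilon\bigl(1+\min\{\sqrt d,R\sqrt\beta\}\bigr)\Bigl(k^2+\frac d{k^{1/3}\sqrt\beta}\Bigr)\Bigr),
\]
which is within \eqref{eq:total}. We obtain an estimate of $Z(\alpha)$ and the state $\ket{\mu_\alpha}$.

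\medskip\noindent\emph{The interpolation.} Let $Y=F(X)-f(\bar X)$, which is nonnegative by convexity. For $0\le a\le1$, let $\pi_a\propto e^{aY}\mu_\alpha$ and $\zeta(a)=\log\E_{\mu_\alpha}e^{aY}$. Relative to the Gaussian loop, $\pi_a$ has potential $(1-a)F+af(\bar X)$. Lemma~\ref{lem:basic} therefore reflects about $\ket{\pi_a}$ with $\tO(1+d/\sqrt\alpha)$ queries.

Under $\pi_1$, the centroid has law $\pi$. Each $W_\theta$ is independent of it and has law $N(0,s\Id)$ for some $s\le t$. Moreover, $Z(\alpha)e^{\zeta(1)}$ is a known multiple of $\Zc(\alpha)$.

We claim that
\begin{equation}\label{eq:slope}
0\le\zeta'(a)\le\zeta'(1)=\E_{\pi_1}Y\le3k^2 .
\end{equation}
Only the last inequality needs proof. Let $J=\E_\pi|\nabla U_\alpha|^2$ be the Fisher information of $\pi$. Integration by parts gives $J=\E_\pi[\nabla U_\alpha\cdot\nabla f]+\alpha d$, so $\sqrt J\le2L+\sqrt{\alpha d}$. Let $\pi^s=\pi*N(0,s\Id)$. Convolution does not increase Fisher information, and hence
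\[
\frac d{ds}\E_{\pi^s}f=-\tfrac12\E_{\pi^s}[\nabla f\cdot\nabla\log\pi^s]\le L\sqrt J .
\]
Thus $\E_{\pi_1}Y\le tL(2L+\sqrt{\alpha d})\le3k^2$ by \eqref{eq:params}.

\medskip\noindent\emph{Its schedule.} For $a<a'$,
\[
-\log\langle\pi_a|\pi_{a'}\rangle^2=\zeta(a)+\zeta(a')-2\zeta\bigl(\tfrac{a+a'}2\bigr)\le\tfrac12(a'-a)\bigl(\zeta'(a')-\zeta'(a)\bigr).
\]
The left side is nondecreasing and $3k^2$-Lipschitz in $a'$. While holding $\ket{\pi_a}$, we can estimate the squared overlap without disturbance, as in Lemma~\ref{lem:anneal}. Binary search then finds $a'$ with squared overlap in $[\frac14,\frac34]$, or certifies that the squared overlap at $a'=1$ is at least $\frac14$. A preliminary run builds a schedule in this way. By Cauchy--Schwarz and \eqref{eq:slope}, its length $m$ satisfies
\[
c(m-1)\le\sum_i\sqrt{(a_{i+1}-a_i)\bigl(\zeta'(a_{i+1})-\zeta'(a_i)\bigr)}\le\sqrt3\,k .
\]

\medskip\noindent\emph{Its observables.} Here $B_{i,b}=(1+be^{-(a_{i+1}-a_i)Y})^{-1}$. Under $\pi_a$ and given $\bar X$, the law of $W$ is a $2k$-Lipschitz exponential tilt of a centered Gaussian. Its density therefore has $L^2$ norm at most $e^{Ck^2}\le e^{Cd}$. Gaussian tails and Cauchy--Schwarz give $\max_\theta|W_\theta|\le C\sqrt{td\Lambda}$, except with negligible probability. On this event,
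\[
|f(X_\theta)-f(\bar X)|\le T:=\tO(k\sqrt d)\qquad\text{for all }\theta.
\]
Clip these differences at $\pm T$ and average over $\theta$. This block-encodes a clipped version of $Y/T$ with $\tO(1)$ queries. As a function of $Y$, each $B_{i,b}$ is analytic and bounded in the strip $|\operatorname{Im}Y|\le1$. It thus has a polynomial approximation of degree $\tO(T)$ on $[-T,T]$, and Fact~\ref{fact:q}(ii) applies. Lemma~\ref{lem:anneal} uses only the means of the encoded operator, which the clipping changes negligibly.

The interpolation therefore costs $\tO\bigl(\frac k\varepsilon(d/\sqrt\alpha+k\sqrt d)\bigr)$ queries. This proves (i). Measuring the centroid in $\ket{\pi_1}$ gives (ii), and phase estimation on this state gives (iii).
\end{proof}

\subsection{Proofs of the upper bounds}

Let $I_\alpha=\int_Ke^{-\alpha|x|^2/2}dx$. Since $\{q\le1+s\}\subseteq(1+s)K$,
\begin{equation}\label{eq:inside}
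\Zc(\alpha)\le I_\alpha\int_0^\infty Le^{-Ls}(1+s)^d\,ds\le\tfrac{16}{15}I_\alpha,\qquad\text{so}\qquad\pi(K)\ge\tfrac{15}{16}.
\end{equation}
We evaluate $\one_K$ by testing whether $f$ is negligible. The accepted set lies between $K$ and $(1+\eta)K$ for negligible $\eta$, which changes the integrals below by a negligible factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $r=1$, choose $k=(R/\sigma)^{3/8}\le d^{3/16}$ and $\alpha=1/(C_1R\sigma\Lambda^2)$ for a large constant $C_1$. The last two terms in \eqref{eq:total} are then $\tO(dR(\sigma/R)^{1/8}/\varepsilon)$. The first is $\tO(d^{7/8}/\varepsilon)$, which is smaller.

It remains to remove the Gaussian weight. Klartag~\cite{Klartag} proved that a log-concave law on $\R^d$ with covariance at most $\sigma^2\Id$ has Poincar\'e constant $O(\sigma^2\log d)$. A Poincar\'e inequality gives exponential concentration for Lipschitz functions~\cite{BGL}. The function $\varphi(x)=\alpha|x|^2/2$ is $\alpha R$-Lipschitz on $K$. Let $\bar\varphi$ be its average over $K$. For uniform $x\in K$,
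\[
\Pr[|\varphi(x)-\bar\varphi|\ge u]\le Ce^{-cC_1\Lambda u}.
\]
Hence $I_\alpha=\Theta(e^{-\bar\varphi}\vol K)$. By \eqref{eq:inside}, a sample $x\sim\pi$ has $|\varphi(x)-\bar\varphi|\le1$ with probability at least $0.9$.

Draw such a sample and set $b=\lceil\varphi(x)\rceil+2$, so that $\bar\varphi+1\le b\le\bar\varphi+4$. For $B=\one_K\min\{1,e^{\varphi-b}\}$,
\[
e^b\,\Zc(\alpha)\,\E_\pi B=\int_K\min\{e^{b-\varphi},1\}\,dx=(1-\eta)\vol K,
\]
where $\eta$ is negligible. The same identity shows that $\E_\pi B=\Omega(1)$. Proposition~\ref{prop:Z}, with accuracy $c\varepsilon$, estimates both unknown factors on the left. The total failure probability is below $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The fraction of a centered sphere that lies in $K$ is nonincreasing in its radius. So intersecting $K$ with the ball of radius $C\sqrt{d\log(1/\varepsilon)}$ changes its Gaussian measure by a relative amount of at most $\varepsilon/10$. After rescaling by $1/r$, we need $I_\alpha=\Zc(\alpha)\pi(K)$, where $\alpha=r^2\le\alpha_0$ and $R=\tO(\sqrt d/r)$. By \eqref{eq:inside} and Proposition~\ref{prop:Z}, the cost is
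\[
\tO\Bigl(\frac1\varepsilon\Bigl(\sqrt d\,k^2+\frac{d^{3/2}}{rk^{1/3}}+\frac{kd}r\Bigr)\Bigr).
\]
Take $k=\min\{(d/r)^{3/7},d^{3/8}\}$.
\end{proof}

\section{Quantum query lower bounds}\label{sec:lower}

In this section we scale so that $r=1/2$.

\subsection{A hidden determinant inside a round body}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $n\le d/2$ be even. Let $O$ be Haar distributed on one of the two components of $\mathrm O(n)$. For $0<\gamma<1/2$, put $A=\frac12(\Id-(1-\gamma)O)$ and
\[
K_\gamma=\{(u,v)\in\R^n\times\R^{d-n}:|Au|+|v|\le1\}.
\]
This body contains $B(0,1/2)$, and its volume is a known multiple of $1/|\det A|$. We use the two values $\gamma_1=c_1/n$ and $\gamma_2=\gamma_1/8$, where $c_1$ is a small constant.

Membership depends on $O$ only through $Ou$, so the argument of~\cite[Lemma~7.1]{Zhang} applies. Any fewer than $n$ vectors $u$ are fixed by some reflection. Multiplying $O$ on the right by that reflection exchanges the two components and preserves all these answers. By the polynomial method~\cite{BBCMW}, distinguishing the components takes at least $n/2$ queries, even with access to both bodies and to their intersections with known sets.

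We use the following standard facts~\cite[Chapter~3]{Meckes}. In either component, the nonreal eigenvalues are pairs $e^{\pm i\vartheta}$, and the angles $\vartheta\in(0,\pi)$ have intensity at most $n/\pi$. Almost surely, the only other eigenvalues are $1$ and $-1$ when $\det O=-1$, and there are none when $\det O=1$. Note that
\[
|1-(1-\gamma)e^{i\vartheta}|^2=\gamma^2+4(1-\gamma)\sin^2(\vartheta/2).
\]

Consider the ratio $\vol K_{\gamma_2}/\vol K_{\gamma_1}$. Each conjugate pair contributes a factor between $1-\gamma_1$ and $1+\gamma_1^2/(\gamma_2^2+2\sin^2(\vartheta/2))$. If $\det O=-1$, the eigenvalue $1$ contributes $8$, and the ratio is at least $8(1-\gamma_1)^n\ge7$. If $\det O=1$, the logarithm of the ratio is bounded by a nonnegative sum of mean $O(n\gamma_1)=O(c_1)$. The ratio is then at most $1.1$ with probability $0.99$.

We now enforce the promise. For a uniform point of $K_\gamma$, the vector $Au$ is rotation invariant and $|Au|$ has law $\mathrm{Beta}(n,d-n+1)$. The covariance is therefore block diagonal, with
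\[
\Cov(u)=\frac{n+1}{(d+1)(d+2)}(A^\top A)^{-1},\qquad\Cov(v)\preceq\frac2d\Id\preceq\frac{\sigma^2}2\Id .
\]
The intensity bound gives $\E_O\tr(A^\top A)^{-1}=O(\gamma^{-2}+n/\gamma)=O(n^2)$. Choose $n$ to be a small constant multiple of $\min\{d,(d\sigma)^{2/3}\}$. Then, with probability $0.99$ over $O$, both bodies have $\E|u|^2\le\sigma^2/400$.

Since $\sigma\le R$ and $|v|\le1\le R/2$, intersecting with $B(0,R)$ then removes at most $1\%$ of the volume. The truncated bodies are symmetric and satisfy \eqref{eq:promise}. Estimates of their volumes to relative error $1/4$ separate a ratio of at most $1.1$ from a ratio of at least $7$. So a constant number of runs of the volume algorithm distinguishes the components, and the algorithm needs $\Omega(n)$ queries.
\end{proof}

\subsection{Counting inside a Cartesian power}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $p$ be the fraction of the unit ball $B^m$ that lies in the cap $\{x_1>1/2\}$. Choose $m=O(\log d)$ so that $p\le(\varepsilon/d)^3$, and let $N=\lfloor1/p\rfloor$. Take $N$ caps $\{x:u_i\cdot x>1/2\}$ with independent uniform unit vectors $u_i$.

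A coordinate has density proportional to $(1-s^2)^{(m-1)/2}$ in the ball and to $(1-s^2)^{(m-3)/2}$ on the sphere. It follows that every $x\in B^m$ has $\Pr[u_i\cdot x>\frac12-\frac1m]=O(p)$. It also follows that $\Pr[u_i\cdot x>\frac12]=\Theta(p)$ when $|x|\ge1-1/m$.

By the first estimate and a union bound over a $1/m$-net, with probability $1-o(1)$ no point of $B^m$ lies in more than $m^2$ caps. By the second, the expected fraction of $B^m$ that lies in exactly one cap is $\Omega(1)$. Fix caps for which no point lies in more than $m^2$ of them and this fraction is $\Omega(1)$.

For $z\in\{0,1\}^N$, let $B_z$ be $B^m$ with the caps having $z_i=1$ removed. Put $n=\lfloor d/m\rfloor$ and
\[
K_z=B_z^n\times[-1,1]^{d-nm}.
\]
This body satisfies \eqref{eq:promise} with $r=1/2$, $R=\sqrt d$, and $\sigma=1$. Membership of a given point is decided by the OR of at most $nm^2$ bits of $z$, at known positions. Grover search therefore simulates one membership query, to negligible error, with $\tO(\sqrt n)$ queries to $z$.

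Let the bits of $z$ be independent with mean $\beta$. The fraction $\vol B_z/\vol B^m$ lies in $(0,1]$. Its mean decreases in $\beta$ at rate $\Omega(1)$, because of the points in exactly one cap. One bit changes it by at most $p$, so its standard deviation is at most $\sqrt p=o(\varepsilon/n)$. Hence an estimate of $\vol K_z$ to relative error $\varepsilon$ distinguishes $\beta=\frac12$ from $\beta=\frac12+C\varepsilon/n$.

After $T$ queries to $z$, the acceptance probability is a polynomial in $\beta$ of degree at most $2T$, with values in $[0,1]$ on $[0,1]$~\cite{BBCMW}. Bernstein's inequality gives $T=\Omega(n/\varepsilon)$. The volume algorithm thus needs $\widetilde\Omega(\sqrt n/\varepsilon)=\widetilde\Omega(\sqrt d/\varepsilon)$ membership queries.
\end{proof}

\begin{thebibliography}{BBC{\etalchar{+}}01}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

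\bibitem[BBCMW01]{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4):778--797, 2001.

\bibitem[BL76]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[CLW23]{CLW} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

\bibitem[CCHLWW23]{CCHLW} S.~Chakrabarti, A.~M. Childs, S.-H. Hung, T.~Li, C.~Wang, and X.~Wu. Quantum algorithm for estimating volumes of convex bodies. \emph{ACM Trans. Quantum Comput.}, 4(3), 2023.

\bibitem[Chi26]{Childs} A.~M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

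\bibitem[CAG26]{CAG} A.~Cornelissen, S.~Apers, and S.~Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.

\bibitem[CH23]{CH} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. In \emph{SODA}, 2023.

\bibitem[CV18]{CV} B.~Cousins and S.~Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.}, 47(3):1237--1273, 2018.

\bibitem[DFK91]{DFK} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 38(1):1--17, 1991.

\bibitem[DLS78]{DLS} F.~J. Dyson, E.~H. Lieb, and B.~Simon. Phase transitions in quantum spin systems with isotropic and nonisotropic interactions. \emph{J. Stat. Phys.}, 18:335--383, 1978.

\bibitem[EL24]{EL} A.~Eberle and F.~L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710, 2024.

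\bibitem[GSLW19]{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019. arXiv:1806.01838.

\bibitem[HW20]{HW} A.~W. Harrow and A.~Y. Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. In \emph{SODA}, 2020.

\bibitem[Kla23]{Klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem[LDCL26]{LDCL} J.~Leng, Z.~Ding, Z.~Chen, and L.~Lin. Operator-level quantum acceleration of non-logconcave sampling. \emph{PNAS}, 123(8), 2026.

\bibitem[LPST26]{LPST} Y.~P. Liu, R.~Peng, A.~Stepin, and C.~Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

\bibitem[LW18]{LW} G.~H. Low and N.~Wiebe. Hamiltonian simulation in the interaction picture. arXiv:1805.00675, 2018.

\bibitem[Mec19]{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

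\bibitem[SVV09]{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM}, 56(3), 2009.

\bibitem[Sze04]{Szegedy} M.~Szegedy. Quantum speed-up of Markov chain based algorithms. In \emph{FOCS}, 2004.

\bibitem[Whi09]{White} S.~R. White. Minimally entangled typical quantum states at finite temperature. \emph{Phys. Rev. Lett.}, 102:190601, 2009.

\bibitem[Zha26]{Zhang} R.~Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987, 2026.

\end{thebibliography}
\end{document}
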